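# On the Price of Efficient Provers in Interactive Proofs for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar (STOC 2024) showed that an unbounded prover lets a polynomial-time verifier agnostically learn polynomial-size circuits from $O(1/\epsilon)$ labeled examples. We ask how many more examples the verifier needs when the honest prover must be efficient, and give three answers.

- Verifying the influences of all variables of $f\colon\{0,1\}^n\to\{0,1\}$ with an $N$-query prover takes $\Theta(n/(\epsilon\log N))$ examples, for all $(n/\epsilon)^4\le N\le 2^n$. This follows from an unconditional isoperimetric characterisation that covers every set of shifts.
- If one-way functions exist, then for every $c>0$ there is a class of polynomial-size circuits whose doubly-efficient PAC-verification takes $\Theta(n^c)$ examples.
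- Under the subexponential DDH assumption, for every $r$ there is a class that is verifiable doubly efficiently with $2r+2$ messages and $O(1)$ examples, but needs $n^{\Omega(1)}$ examples with $2r+1$ messages. This answers a question of Gur et al. about round hierarchies.

## 1 Introduction

How much can one labeled example certify? In PAC-verification, introduced by Goldwasser, Rothblum, Shafer and Yehudayoff [GRSY21], a verifier holds a few uniformly random examples $(x,f(x))$ and talks to an untrusted prover with query access to $f$. The verifier must either reject or output a hypothesis whose error is within $\epsilon$ of the best in a class $\mathcal C$.

Gur et al. [GJK+24] proved two kinds of results in this model. With an unbounded honest prover, $O(1/\epsilon)$ examples suffice even for $\mathsf{P/poly}$. With an efficient prover, their protocols use $\mathrm{poly}(t/\epsilon)$ examples for the top $t$ Fourier characters, about $2^k$ for $k$-juntas, and quasi-polynomially many for $\mathsf{AC}^0[2]$. These larger bounds come from a query-to-sample reduction that spends about one example per query.

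It is not clear that this gap is real. An example hidden in a large, well-chosen set can guard many computations at once. Conceivably, then, every doubly-efficient protocol can be compiled into one with $O(1/\epsilon)$ examples, and efficiency costs the verifier nothing. We show that no such compiler exists under standard assumptions, and we determine the cost in several settings.

### 1.1 Our Results

#### 1.1.1 Verifying Influences

The influence of variable $i$ is $\Pr_x[f(x)\ne f(x+e_i)]$. Changing $f$ on an $\epsilon$ fraction of the inputs moves each influence by at most $2\epsilon$. So $O(1/\epsilon)$ examples suffice to verify all influences if the prover sends the whole truth table.

**Theorem 1.1** (Influences; see Corollary 4.2 for a formal statement). *For $(n/\epsilon)^4\le N\le2^n$, verifying all $n$ influences up to $\pm\epsilon$ with an $N$-query honest prover takes $\Theta\big(\frac{n}{\epsilon\log N}\big)$ examples. So does finding a variable whose influence is within $\epsilon$ of the largest.*

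The upper bound uses two messages. The lower bound allows any number of messages, unlimited computation, and even membership queries for the verifier. Thus, with a polynomial-time prover and constant $\epsilon$, the most influential variable costs $\Theta(n/\log n)$ examples, whereas the heaviest Fourier character costs $O(1)$ [GJK+24].

Theorem 4.1 replaces $\{e_1,\dots,e_n\}$ by an arbitrary set of shifts. It shows that the cost is governed by the densest $N$-vertex subgraphs of the corresponding Cayley graph.

#### 1.1.2 A Hierarchy of Examples

For learning itself, some assumption is needed. If $\mathsf P=\mathsf{NP}$, the verifier can minimise the empirical error on a sample labeled by the prover, and $O(1/\epsilon)$ examples suffice [GRSY21].

**Theorem 1.2** (Example hierarchy; see Theorem 6.1 for a formal statement). *Assume one-way functions exist. For all constants $c>0$ and $\epsilon\in(0,1/3]$, some class of polynomial-size circuits has a doubly-efficient $\epsilon$-PAC-verifier with $O(n^c)$ examples, and none with $o(n^c)$ examples.*

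The same class needs only $O(1)$ examples when the prover is unbounded.

#### 1.1.3 A Hierarchy of Rounds

Gur et al. [GJK+24, Section 1.4] ask whether some class needs more than two rounds, and whether doubly-efficient PAC-verification has a round hierarchy. We show that the number of examples can depend sharply on a single message.

**Theorem 1.3** (Round hierarchy; see Theorem 7.1 for a formal statement). *Assume DDH. For all constants $r\ge1$ and $\epsilon\in(0,1/3]$, some class of polynomial-size circuits has a doubly-efficient $\epsilon$-PAC-verifier with $2r+2$ messages and $O(1)$ examples, and none with $2r+1$ messages and $O(\log n)$ examples. Under subexponential DDH, $2r+1$ messages require $n^{\Omega(1)}$ examples.*

### 1.2 Technical Overview

All our cheating provers run the honest prover and feed it answers that make a structured function look random. The difficulty is to do so without contradicting an example.

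#### 1.2.1 Proof Outline of Theorems 1.1 and 1.2

Suppose $f$ is random, except that $f(x)\neq f(x+e_i)$ for a secret $i$. The cheater can tell the truth on only one endpoint of each edge in direction $i$. It must choose that endpoint online, without knowing the examples. Choosing the endpoint that is queried first fails, since the verifier could ask about all neighbours of an example before the example itself.

Instead, the cheater keeps a list of points and favours the endpoint listed first. It lists a point as soon as the point has many listed neighbours, even if nobody has asked about it. Edge isoperimetry keeps the list short. As a result, *every* point is disfavoured in only $O(\log N)$ directions, so each example exposes the secret $i$ with probability $O(\log N/n)$.

For Theorem 1.2 we replace the cube by a geometry of high girth, where an example exposes $O(1)$ directions. The lines in the secret direction carry secret shares of the concept's description.

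#### 1.2.2 Proof Outline of Theorem 1.3

The domain is a group with subgroups $H_0,\dots,H_r$, of which only $H_0$ is public. Two values in one coset of $H_j$ reveal a pseudorandom element of $H_{j+1}$. Two values in one coset of $H_r$ reveal the concept. Since a random translate of any set can hide an example, the verifier can descend one level per round.

For the lower bound, the cheater rehearses each reply of the honest prover on made-up answers. It then tells the truth only on the points seen in the rehearsals. A protocol with $r$ rounds thereby becomes a distinguisher with $r$ batches of queries, which is one batch too few.

### 1.3 Related Work

Hiding examples among queries is due to [GRSY21] and was developed in [GJK+24]. The lower bounds of [GRSY21, MS23] are statistical. Under the uniform distribution, with a query prover and unlimited computation, $O(1/\epsilon)$ examples always suffice. We are not aware of a published lower bound above $1/\epsilon$ for doubly-efficient PAC-verification in this setting.

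Amir, Goldreich and Rothblum [AGR25] introduced proofs of proximity with query-efficient provers. Couteau, Melissaris and Paris [CMP26] show that a single average costs $\Theta(1/\epsilon)$ verifier queries. Theorem 4.1 determines how far this cost can be shared among many influences. Chen, Kalai and Xi [CKX26] give protocols for oracle computations that tolerate a small fraction of wrong answers. Theorem 1.1 shows that tolerance to small changes in the *oracle* is not enough. A recent paper on testing maximum influence without a prover [Inf27] also plants a hidden coordinate and bounds the number of coordinates that each query touches. Gur and Rothblum [GR17] prove a round hierarchy for proofs of proximity by different methods.

We borrow several ideas. Our list is an online version of the closure operation from proof complexity [AR01]. Encoding keys in a concept, in a chain that avoids circularity, follows Feldman [Fel09]. Pietrzak [Pie05] used DDH to build functions that are pseudorandom only against non-adaptive queries. Rehearsing an algorithm to find its likely queries goes back to Impagliazzo and Rudich [IR89].

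### 1.4 Future Directions

- Theorem 1.3 does not exclude $2r+1$ messages with a large polynomial number of examples. We exclude this only when the verifier's messages do not depend on its labels (Remark 7.3). Does it hold in general?
- Does a round hierarchy follow from one-way functions?
- Our hard classes are cryptographic and depend on $\epsilon$. Does a natural class behave in the same way?

## 2 Preliminaries

Logarithms are in base 2. The *correlation* of two Boolean functions on a set is the fraction of agreements minus the fraction of disagreements.

### 2.1 Interactive Proofs

A *task* specifies the valid outputs for each $f\colon\{0,1\}^n\to\{0,1\}$. The verifier $V$ has private coins and $q$ uniform examples. The honest prover $P$ is a single randomised algorithm that accesses $f$ through membership queries. We require the following for every $f$.

- **Completeness:** With $P$, the verifier's output is valid with probability at least $0.9$.
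- **Soundness:** With any prover, the verifier produces an invalid output, rather than a valid one or a rejection, with probability at most $0.1$.

Resource bounds hold in the worst case, whatever messages and answers are received. A protocol is *doubly efficient* if $P$ and $V$ run in polynomial time. In *$\epsilon$-PAC-verification* of $\mathcal C$, the valid outputs are the circuits $h$ with $\mathrm{dist}(f,h)\le\mathrm{dist}(f,\mathcal C)+\epsilon$.

### 2.2 Codes, Graphs and Cryptography

**Fact 2.1** ([GS00]). For every fixed $\gamma>0$ there are polynomial-time encodable binary codes with the following property. Any word has correlation at least $\gamma$ with the encodings of only $O(1/\gamma^2)$ messages, and these can be listed in polynomial time.

**Fact 2.2** ([LU95]). For odd $\lambda\ge3$ and a prime power $Q$, there is a bipartite graph of girth at least $\lambda+5$ between two copies of $\mathbb F_Q^\lambda$, called *points* and *lines*. Every vertex has exactly one neighbour with each prescribed first coordinate, computable in time $\mathrm{poly}(\lambda,\log Q)$.

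Our assumptions are against non-uniform circuits, with security parameter $\lambda$. For DDH, fix a public group $\mathbb G=\langle g\rangle$ of $\lambda$-bit prime order $p$, with an efficiently computable and invertible bijection $\iota\colon\mathbb G\to\mathbb Z_p$. The quadratic residues modulo a safe prime are an example. *DDH* says that $(g^x,g^y,g^{xy})$ is indistinguishable from a uniform triple. *Subexponential DDH* says that, for some $\delta>0$, circuits of size $2^{\lambda^\delta}$ have advantage at most $2^{-\lambda^\delta}$.

One-way functions give pseudorandom functions [HILL99, GGM86] and pseudorandom permutations of $\mathbb Z_p$ [HMR12]. These constructions preserve subexponential security.

## 3 General Tools for PAC-Verification

### 3.1 Hiding Examples

A random nonempty subset $T$ of a finite set $X$ is *balanced* if a uniform element of $T$ is uniform in $X$. To *hide* an example $x$, sample $T$ conditioned on that element being $x$.

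The verifier sends $M$ independent copies of $T$, of which $q$, chosen uniformly, hide fresh examples. It asks for all labels and rejects if an example is contradicted. Let $\beta$ be the average, over the $M$ sets, of the fraction of wrong labels.

**Lemma 3.1.** *For every prover and every $\gamma>0$, the probability that $\beta>\gamma$ and the verifier does not reject is at most $e^{-\gamma q}$.*

*Proof.* Given the sets and the replies, the examples are uniform elements of $q$ uniformly chosen sets. Let $\beta_j$ be the fraction of wrong labels in set $j$. The check passes with probability $\mathbf E_{|J|=q}\prod_{j\in J}(1-\beta_j)$. By Maclaurin's inequality this is at most $(1-\beta)^q$. ∎

The same proof applies when other requests, using other examples, are made earlier or in parallel.

### 3.2 Forging the Answers of an Efficient Prover

Let $\{\Pi_i\}$ be partitions of a finite set $U$, with probability weights $w_i$. For $y\in U$ and $A\subseteq U$, define
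$$\mathrm{cost}(y,A)=\Pr_{i\sim w}\big[\text{the part of }\Pi_i\text{ containing }y\text{ meets }A\setminus\{y\}\big].$$
The system is *$(K,\rho)$-sparse* if every set $A$ with $1\le|A|\le K$ contains a point $y$ with $\mathrm{cost}(y,A)\le\rho$. We use the potential
$$\Phi(A)=\sum_i w_i\big(|A|-\#\{\text{parts of }\Pi_i\text{ that meet }A\}\big).$$
Adding a new point $y$ to $A$ raises $\Phi$ by exactly $\mathrm{cost}(y,A)$. Removing cheap points one at a time therefore shows that, in a $(K,\rho)$-sparse system,
$$\Phi(A)\le\rho|A|\qquad\text{whenever }|A|\le K.\tag{1}$$

**Lemma 3.2** (Online ordering). *Suppose the system is $(2N,\rho)$-sparse. There is a deterministic procedure that receives up to $N$ points, one at a time, and maintains an append-only list $\Lambda$ of fewer than $2N$ distinct points. After each step, $\Lambda$ contains all points received so far, and:*

1. *every $y\notin\Lambda$ has $\mathrm{cost}(y,\Lambda)\le2\rho$;*
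2. *every $y\in\Lambda$ has cost at most $3\rho$ with respect to the points that precede it.*

*Proof.* On receiving $x\notin\Lambda$, set $A=\{x\}$. While some $y\notin\Lambda\cup A$ has $\mathrm{cost}(y,\Lambda\cup A)>2\rho$, add $y$ to $A$.

Suppose that $\Lambda\cup A$ ever reaches size $2N$. At least $N$ of its points were then added by this loop, in this step or in earlier ones. Hence $\Phi(\Lambda\cup A)>2\rho N$, contradicting (1). So the loop stops below size $2N$, and item 1 holds for $\Lambda\cup A$.

Now order $A$ from last to first, each time removing a point whose cost with respect to the remaining points of $A$ is at most $\rho$. Append $A$ in this order. Each new point has cost at most $2\rho$ with respect to the old list, by item 1. It has cost at most $\rho$ with respect to its predecessors in $A$. A union bound gives item 2. ∎

Let $P$ and $V$ be interactive algorithms that make at most $N$ and $q$ adaptive queries, respectively, to an oracle $U\to\Sigma$, where $\Sigma$ is finite. Feed the queries of $P$ to this procedure. The *owner* of a part is its first point in $\Lambda$, if there is one. Once defined, an owner never changes.

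We compare two executions.

- In the **honest execution**, both parties use a uniformly random $G\colon U\to\Sigma$.
- In the **$i$-forged execution**, $V$ uses a random $F\colon U\to\Sigma$ whose values on any set of points in distinct parts of $\Pi_i$ are independent and uniform. A new query $x$ of $P$ is answered by $F(x)$ if $x$ owns its part of $\Pi_i$, and by a fresh uniform symbol otherwise. Repeated queries get the same answer.

A *record* consists of the coins of $P$ and $V$ and the answers they receive. Let $W$ be the set of queries of $V$. The index $i$ is *exposed* in a record if, for some $y\in W$, the part of $\Pi_i$ containing $y$ has an owner other than $y$ or contains another point of $W$.

**Lemma 3.3** (Forging). *Suppose the system is $(2N,\rho)$-sparse.*

1. *If $q\le N$, the exposed indices have total weight at most $4\rho q$ in every record.*
2. *An honest record in which $i$ is not exposed has the same probability in the $i$-forged execution. Along it, $F$ is read at no more than one point of each part of $\Pi_i$.*

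*Proof.* By Lemma 3.2, each $y\in W$ has another owner for indices of total weight at most $3\rho$. The indices for which two points of $W$ share a part have weight at most $\Phi(W)\le\rho q$. This proves item 1.

For item 2, let $W'$ be the set of queries of $P$. Given the coins, the record has honest probability $|\Sigma|^{-|W\cup W'|}$. The forged execution reads $F$ on $W$ and on the owners in $W'$. Since $i$ is not exposed, these points lie in distinct parts. For the same reason, the other points of $W'$, which get fresh symbols, lie outside $W$. So the forged probability is also $|\Sigma|^{-|W\cup W'|}$. ∎

## 4 Verifying Influences

For nonzero $s\in\mathbb F_2^n$, let $\mathrm{Inf}_s(f)=\Pr_x[f(x)\ne f(x+s)]$. For nonempty $A\subseteq\mathbb F_2^n$, let $\alpha_s(A)=|A\cap(A+s)|/|A|$. For a nonempty set $S$ of nonzero shifts and $K\ge2$, define
$$\rho_S(K)=\min_{w}\ \max_{1\le|A|\le K}\ \sum_{s\in S}w_s\,\alpha_s(A),$$
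where $w$ ranges over distributions on $S$. The sets $\{0,s\}$ show that $\rho_S(K)\ge1/|S|$.

**Theorem 4.1.** *Let $n$ be large and $2^{-n/3}\le\epsilon\le1/6$. Consider the task of estimating $\mathrm{Inf}_s(f)$ to within $\pm\epsilon$ for all $s\in S$.*

1. *For $\rho=\rho_S(K)$, there is a two-message protocol with $\lceil12/(\epsilon\rho)\rceil$ examples and $O\big(K\log(2|S|)/(\epsilon\rho)^2\big)$ prover queries.*
2. *In any protocol in which the honest prover makes at most $N$ queries and the verifier makes $q\le N$ membership queries, $q\ge1/(32\,\epsilon\,\rho_S(2N))$.*

The two bounds match up to a constant factor in examples and a $\mathrm{poly}(|S|/\epsilon)$ factor in prover queries.

*Proof.* **The protocol.** By the minimax theorem, there is a random set $A$ of size at most $K$ with $\bar\alpha_s:=\mathbf E\,\alpha_s(A)\ge\rho$ for all $s\in S$. For uniform $z$, the set $T=A+z$ is balanced. Put
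$$Y_s(T)=\frac1{|T|}\sum_{x\in T\cap(T+s)}\mathbf 1[f(x)\ne f(x+s)],$$
so that $\mathbf E\,Y_s(T)=\bar\alpha_s\,\mathrm{Inf}_s(f)$. The verifier sends $M=O(\log(2|S|)/(\epsilon\rho)^2)$ copies of $T$, hiding its examples as in Section 3.1. It computes the average of $Y_s$ from the prover's labels, divides by $\bar\alpha_s$, and outputs the result.

**Completeness and soundness.** By Hoeffding's inequality, with probability at least $0.95$ all the true averages are within $\epsilon\rho/2$ of their means. Wrong labels move each average by at most $2\beta$. By Lemma 3.1, the verifier rejects or $\beta\le\epsilon\rho/4$, except with probability $e^{-3}<0.05$. When both bounds hold, every estimate has error at most $\epsilon\rho/\bar\alpha_s\le\epsilon$. The honest prover is never rejected.

**The lower bound.** Let $w$ attain $\rho=\rho_S(2N)$. Choose a random index $i=(s,Z)$ as follows. Draw $s\sim w$, and put each pair $\{x,x+s\}$ in $Z$ independently with probability $6\epsilon$. The parts of $\Pi_i$ are the pairs in $Z$ and the remaining singletons.

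The average of $\mathrm{cost}(y,A)$ over $y\in A$ is $6\epsilon\sum_sw_s\alpha_s(A)$, so this system is $(2N,6\epsilon\rho)$-sparse. Let $F$ be a uniform Boolean function subject to taking different values on the two points of each pair in $Z$.

Given $s$, the mean of $\mathrm{Inf}_s(F)$ is $1/2+3\epsilon$, and every other influence of $F$ has mean $1/2$. Every influence of a uniform $G$ has mean $1/2$. Both functions are independent across the $2^{n-1}$ pairs $\{x,x+s\}$, and changing one pair moves an influence by at most $4/2^n$. By McDiarmid's inequality, a given influence deviates from its mean by $\epsilon/2$ or more with probability at most $2e^{-\epsilon^22^n/16}$. Hence, for each of $F$ and $G$, no influence does so with probability at least $0.99$.

In the honest execution, $V$ therefore outputs estimates that are all below $1/2+3\epsilon/2$ with probability at least $0.89$. By Lemma 3.3, it does so in the forged execution with probability at least $0.89-24\epsilon\rho q$, on average over $i$. Such an output is invalid when $\mathrm{Inf}_s(F)>1/2+5\epsilon/2$. For each fixed $i$ and $F$ the forger is a legal prover, so soundness gives $0.88-24\epsilon\rho q\le0.1$. ∎

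**Corollary 4.2** (Formal version of Theorem 1.1). *Let $n$ be large, $\epsilon\le1/6$ and $(n/\epsilon)^4\le N\le2^n$. With an $N$-query honest prover, each of the following tasks takes $\Theta(n/(\epsilon\log N))$ examples: estimating every $\mathrm{Inf}_{e_j}(f)$ to within $\pm\epsilon$, and finding a $j$ that maximises it to within $\epsilon$.*

*Proof.* Let $S=\{e_1,\dots,e_n\}$ and $d=\lfloor\frac14\log N\rfloor$. Split the coordinates into $\lceil n/d\rceil$ groups of size at most $d$, and let $A$ be the subcube spanned by a random group. This shows that $\rho_S(2^d)\ge d/(2n)$. The protocol above, with accuracy $\epsilon/2$, solves both tasks. It uses $O(n/(\epsilon d))$ examples and $O(2^d(n/\epsilon)^2\log n)\le N$ prover queries.

For the lower bound we may assume $q\le N$. The edge-isoperimetric inequality [Har64] states that $\sum_j\alpha_{e_j}(A)\le\log|A|$. So the uniform $w$ gives $\rho_S(2N)\le\log(2N)/n$, which settles the first task.

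For the second task, run the same forgery with the uniform $w$ and $\rho=\log(2N)/n$. The honest output is independent of $s$. So with probability at least $0.9-1/n-24\epsilon\rho q$, the forged execution outputs a $j$ with $e_j\ne s$. Outside an event of probability $0.01$, such an output is invalid. ∎

Sharing examples can save more than a logarithm. For the $\binom n2$ shifts $e_i+e_j$, the set $A=\{0,e_1,\dots,e_n\}$ shows that $O(n/\epsilon)$ examples suffice with a $\mathrm{poly}(n/\epsilon)$-time prover.

## 5 From Locks to Concept Classes

Both hierarchies use the following construction. Fix a constant $\epsilon\in(0,1/3]$ and let $m_0=\lceil20/\epsilon\rceil$.

A *lock* is a polynomial-time computable family $L_{i,k,\mu}\colon U\to\Sigma$. The index $i$ takes polynomially many values, the key $k$ has $d=\mathrm{poly}(\lambda)$ bits, and the message $\mu$ has $\ell=2m_0d$ bits. The sets $U$ and $\Sigma$ are efficiently numbered and have size at least $2^{\Omega(\lambda)}$.

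Let $\mathrm{Enc}\colon\Sigma\to\{0,1\}^B$ be the code of Fact 2.1 with $\gamma=\epsilon/8$. Let $n$ be the least integer with $2^n\ge m_0|U|B$, and let $m=\lfloor2^n/(|U|B)\rfloor$, so that $m_0\le m<2m_0$. Identify $X=[m]\times U\times[B]$ with an initial segment of $\{0,1\}^n$. It misses less than a $1/m$ fraction of the cube. Among the points $(a,u,j)\in X$, those with a given $a$ form a *segment*, those with a given $u$ form a *column*, and those with a given $(a,u)$ form a *block*.

For $O\colon U\to\Sigma^m$, let $f_O(a,u,j)=\mathrm{Enc}(O(u)_a)_j$, and let $f_O=0$ outside $X$. For keys $\mathbf k=(k_1,\dots,k_m)$, let $\mu_a$ be $(k_1,\dots,k_{a-1})$ padded with zeros, and set
$$O_{i,\mathbf k}(u)=\big(L_{i,k_1,\mu_1}(u),\dots,L_{i,k_m,\mu_m}(u)\big).$$
The class of the lock is $\mathcal C=\{f_{O_{i,\mathbf k}}\}$. It consists of polynomial-size circuits and is defined on the infinitely many input lengths $n(\lambda)$.

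### 5.1 Tools for Protocols

Our verifiers use only examples in $X$, and reject if they have too few. Drawing a constant factor more examples makes this happen with probability at most $0.01$.

Let $T$ be a balanced subset of $U$ whose size is always at least $16/\epsilon$. To *read along $T$*, the verifier sends $M$ independent copies of $[m]\times T\times[B]$, each hiding an example. It checks the replies as in Section 3.1 and list-decodes every block.

**Lemma 5.1** (Reading). *Suppose $f$ has correlation at least $\epsilon/2$ with $f_O$ on segment $a$. For a suitable $M=O(\log(1/\delta)/\epsilon^2)$, the following holds against any prover, except with probability $\delta$. Either the verifier rejects, or some copy of $T$ contains points $u\ne u'$ at which $O(u)_a$ and $O(u')_a$ are among the decoded symbols.*

*Proof.* Consider the correlation of $f$ with $f_O$ on $\{a\}\times T\times[B]$, averaged over the copies. By Hoeffding's inequality it is at least $3\epsilon/8$, except with probability $e^{-\epsilon^2M/128}$.

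By Lemma 3.1, the verifier rejects or $\beta\le\epsilon/(16m)$, except with probability $e^{-\epsilon M/(16m)}$. In the latter case, the average fraction of wrong labels within segment $a$ is at most $\epsilon/16$. So in some copy the prover's labels have correlation at least $\epsilon/4$ with $f_O$ on segment $a$.

Two of these blocks have correlation at least $\epsilon/8$. Otherwise the average would be at most $1/|T|+\epsilon/8<\epsilon/4$. ∎

Given $f$, fix a closest concept $f_{O_{i,\mathbf k}}$. The *target segment* is the last segment $a$ on which the two have correlation at least $\epsilon/2$, if there is one. A list of index–message pairs is *good* if it contains $(i,\mu_a)$, or if there is no target segment.

**Lemma 5.2** (Selection). *There is one request for labels, using $O(1/\epsilon)$ examples, after which the following holds except with probability $0.02$. Either the verifier rejects, or it can efficiently turn any good list into a hypothesis of error at most $\mathrm{dist}(f,\mathcal C)+\epsilon$.*

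*Proof.* A *truncation* is specified by an index $i$, a message $\mu$, a segment $a$ and a bit $b$. On the segments before $a$, it is the concept given by $i$ and the keys in $\mu$. It equals $b$ on the rest of $X$, and $0$ outside $X$.

There are $2^{\mathrm{poly}(\lambda)}$ truncations. So, with probability $0.99$, a polynomial-size uniform sample of $X$ estimates all their errors on $X$ to within $\epsilon/8$. The verifier has the prover label such a sample. By Lemma 3.1 with singleton sets, except with probability $0.01$ it rejects or at most an $\epsilon/8$ fraction of the labels is wrong.

The verifier outputs the empirically best truncation among those arising from its list and the two with $a=1$. On $X$, its error is within $\epsilon/2$ of the best of these candidates.

Finally, truncate the closest concept at the target segment, or at $a=1$ if there is none, and take the better value of $b$. This loses at most $1/m+\epsilon/2$ in correlation on $X$, and so at most $\epsilon/2$ in error. Concepts and truncations agree outside $X$. ∎

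### 5.2 Tools for Lower Bounds

After an execution, draw $\lambda$ uniform *test points*. Let $\mathsf{Miss}$ be the event that $V$ has output a hypothesis that disagrees with $f$ on more than $0.4\lambda$ of them.

**Lemma 5.3.** *Let $(P,V)$ be a doubly-efficient $1/3$-PAC-verifier for $\mathcal C$.*

1. *If $f\in\mathcal C$, then $\Pr[\mathsf{Miss}]\le0.1+o(1)$ with any prover.*
2. *If $f=f_G$ for a uniform $G\colon U\to\Sigma^m$, then $\Pr[\mathsf{Miss}]\ge0.9-o(1)$ with the prover $P$.*

*Proof.* Item 1 follows from soundness and Hoeffding's inequality.

For item 2, completeness says that $V$ outputs some $h$ with probability at least $0.9$. Condition on the execution and on the polynomially many columns that it touches. With probability $1-o(1)$, the test points in $X$ lie in distinct untouched columns, so we may give each one a fresh uniform symbol.

On any block, only $O(1)$ of the $|\Sigma|$ symbols have an encoding whose correlation with $h$ is at least $\epsilon/8$. So each test point is independently an error with probability at least $(1-1/m)(1/2-\epsilon/16)-o(1)>0.45$. Hoeffding's inequality finishes the proof. ∎

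**Lemma 5.4.** *Fix $i$ and a rule that restricts the points a distinguisher may query. Suppose that for every $\mu$, the function $L_{i,k,\mu}$ with uniform $k$ is pseudorandom against distinguishers obeying the rule. Then so is $O_{i,\mathbf k}$ with uniform $\mathbf k$, with a polynomial loss in the parameters.*

*Proof.* Replace the components by uniform functions in the order $m,m-1,\dots,1$. When component $a$ is replaced, the key $k_a$ no longer occurs in any other component. The reduction samples $k_1,\dots,k_{a-1}$, which fixes $\mu_a$, and simulates the other components itself. It queries exactly the points that the distinguisher queries. ∎

## 6 A Hierarchy of Examples

**Theorem 6.1** (Formal version of Theorem 1.2). *Assume one-way functions exist, and fix $c>0$ and $\epsilon\in(0,1/3]$. There is a class $\mathcal C$ of polynomial-size circuits with the following properties.*

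1. *It has a doubly-efficient $\epsilon$-PAC-verifier with two messages and $O(n^c)$ examples.*
2. *Every doubly-efficient $1/3$-PAC-verifier for it, with any number of messages, uses at least $n^c/16$ examples for large $n$.*

*Proof.* **The lock.** Take $\lambda$ odd, and let $Q$ be the least power of two above $\lambda^{2c+1}$. Let $U$ be the set of points in Fact 2.2, and let $\Sigma=\mathbb F_Q^\ell$. Then $n=\Theta(\lambda\log\lambda)$, so $D=\lceil n^c\rceil$ is at most $Q$ for large $\lambda$.

Call the first coordinate of a line its *direction*, and let $i$ range over $D$ fixed directions. The lines of direction $i$ form a partition $\Pi_i$ of $U$. Let $R_k$ be a pseudorandom function from lines to $\Sigma$. Writing $u_1$ for the first coordinate of $u$, define
$$L_{i,k,\mu}(u)=R_k(\text{the line of direction }i\text{ through }u)+u_1\mu .$$
This is pseudorandom against distinguishers that query at most one point of each part of $\Pi_i$. By Lemma 5.4, so is $O_{i,\mathbf k}$.

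**The protocol.**

1. For each of the $D$ directions $i$, the verifier reads along a uniform line of direction $i$, with $\delta=0.01$. In the same message it makes the request of Lemma 5.2.
2. For any two symbols $\sigma,\sigma'$ decoded at points $u\ne u'$ of one such line, it lists $\big(i,(\sigma-\sigma')/(u_1-u_1')\big)$, provided that the quotient is a bit string.
3. It outputs the hypothesis given by Lemma 5.2.

**Completeness and soundness.** Apply Lemma 5.1 to the target segment and the direction of the closest concept. Except with probability $0.01$, the verifier rejects or its list is good. Lemma 5.2 then gives a valid output. The honest prover contradicts no example, so both requirements hold. The protocol uses $O(D)$ examples.

**The lower bound.** With uniform weights, the partitions $\Pi_i$ are $(2^{\lfloor\lambda/4\rfloor}-1,\,2/D)$-sparse. To see this, suppose that every point of $A$ lies on three lines that each contain another point of $A$. Let $j=\lfloor\lambda/4\rfloor$. From any point of $A$ there are at least $2^j$ non-backtracking walks of length $2j$ that end in $A$. Their endpoints are distinct because the girth exceeds $4j$. Hence $|A|\ge2^j$.

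Suppose $(P,V)$ uses $q\le D/16$ examples, and let $N\ge q$ be a polynomial bound on the queries of $P$. An example of $f_O$, or a query to it, is simulated by at most one query to $O$.

Define a distinguisher $\mathcal A_i$ with oracle $O$. It runs the $i$-forged execution with $F=O$, draws the test points, and accepts if $\mathsf{Miss}$ occurs. It stops and rejects if it is about to query a second point of some part of $\Pi_i$. It runs in polynomial time, since the procedure of Lemma 3.2 need only examine points on the lines through points it has already selected.

If $O=O_{i,\mathbf k}$, the forger is a legal prover for a function in $\mathcal C$. By Lemma 5.3, $\mathcal A_i$ accepts with probability at most $0.1+o(1)$.

Now let $O$ be uniform, and regard the test points as final queries of $V$. The original $q$ queries expose at most an $8q/D\le1/2$ fraction of the indices, by Lemma 3.3(1). The test points are uniform and independent of everything else, so they expose a given further index with probability $o(1)$. By Lemmas 3.3(2) and 5.3, $\mathcal A_i$ accepts with probability at least $0.4-o(1)$ on average over $i$. For some $i$, this contradicts the pseudorandomness of $O_{i,\mathbf k}$. ∎

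## 7 A Hierarchy of Rounds

**Theorem 7.1** (Formal version of Theorem 1.3). *Assume DDH, and fix $r\ge1$ and $\epsilon\in(0,1/3]$. There is a class $\mathcal C$ of polynomial-size circuits with the following properties.*

1. *It has a doubly-efficient $\epsilon$-PAC-verifier with $2r+2$ messages and $O_{r,\epsilon}(1)$ examples.*
2. *It has no doubly-efficient $1/3$-PAC-verifier with $2r+1$ messages and $O(\log n)$ examples. Under subexponential DDH, the same holds with $n^{\delta}$ examples for some $\delta>0$.*

### 7.1 A Lock with $r+1$ Levels

Let $U=\mathbb G^2$, written additively, and let $\Sigma=U^r\times\mathbb Z_p^\ell$. Then $n=\Theta(\lambda)$. There is a single index $i$, which we omit.

Set $\kappa_0=0$. The key pseudorandomly determines $\kappa_1,\dots,\kappa_r\in\mathbb Z_p$ and the keys of all the primitives below. Let $v_j=(g,g^{\kappa_j})$ and $H_j=\langle v_j\rangle$. The coset $u+H_j$ is named by the element $u_2u_1^{-\kappa_j}$ of $\mathbb G$. Two facts follow.

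- Distinct points of one coset have distinct first coordinates.
- Two distinct points are congruent modulo $H_j$ for at most one value of $\kappa_j$.

Define $L_{k,\mu}=(L_0,\dots,L_r)$ by
$$L_j(u)=R_j(u+H_j)+t_j(u)\,v_{j+1}\quad(0\le j<r),\qquad L_r(u)=R_r(u+H_r)+\iota(u_1)\,\mu .$$
Here the $R_j$ are independent pseudorandom functions. The scalar $t_j(u)$ is the image of $\iota(u_1)$ under a pseudorandom permutation of $\mathbb Z_p$, whose key is a pseudorandom function of $(j,u+H_j)$. Thus, for every key, $t_j$ is injective on each coset of $H_j$.

An *$r$-batch distinguisher* first receives independent uniform points with their values, which we call batch $0$. It then makes $r$ batches of queries. Each batch may depend on the answers to the earlier ones.

**Lemma 7.2.** *Under DDH, $L_{k,\mu}$ is pseudorandom against polynomial-size $r$-batch distinguishers, for every $\mu$. Under subexponential DDH, the advantage is $o(1)$ even for size $2^{\lambda^{\delta'}}$, for some $\delta'>0$.*

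*Proof.* Let $J$ bound the total number of points in all batches. First replace $\kappa_1,\dots,\kappa_r$, the functions $R_j$ and the permutations by truly random ones. Then replace each $t_j$ by a uniform function. By the birthday bound, this last step costs at most $rJ^2/p$.

Let $E_j$ be the event that two distinct points of batches $0,\dots,j$ are congruent modulo $H_j$. Batch $0$ is uniform, so $\Pr[E_0]\le J^2/p$.

For $1\le j\le r$, consider a modified experiment in which $L_{j-1}$ and $L_j$ are uniform functions. Stop both experiments when batch $j$ has been chosen, before it is answered. The modified experiment never uses $\kappa_j$, so there $E_j$ has probability at most $J^2/p$.

The two experiments can be coupled to agree as long as no two answered points are congruent modulo $H_{j-1}$ or $H_j$. Indeed, until then every value of $L_{j-1}$ and $L_j$ is masked by a fresh value of $R_{j-1}$ or $R_j$. If $E_j$ occurs in the original experiment and $E_{j-1}$ does not, the experiments agree until the first pair congruent modulo $H_j$ is chosen. So $E_j$ also occurs in the modified experiment. It follows that $\Pr[E_j]\le\Pr[E_{j-1}]+J^2/p$, and hence $\Pr[E_r]\le(r+1)J^2/p$.

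Outside $E_r$, every value of $L_r$ is masked by a fresh value of $R_r$. We may therefore replace $L_r$ by a uniform function.

Now take $j=r-1,\dots,0$ in turn. Once $L_{j+1}$ is uniform, $\kappa_{j+1}$ occurs only in the terms $t_j(u)v_{j+1}$. These are pairs $(g^t,g^{\kappa_{j+1}t})$ with independent uniform $t$. By DDH and a hybrid over the at most $J$ pairs, they can be replaced by uniform elements of $U$. This makes $L_j$ uniform.

Every reduction loses a factor polynomial in the size of the distinguisher, which gives both claims. ∎

By Lemma 5.4, the same conclusions hold for $O_{\mathbf k}$.

### 7.2 Proof of Theorem 7.1

**The protocol.** The verifier starts with the public set $Z_0=\{v_0\}$. For each $j=0,\dots,r$ it runs the following two-message round.

1. For each $s\in Z_j$, it reads along the progression $\{u,u+s,\dots,u+(b-1)s\}$, where $u$ is uniform and $b=\lceil16/\epsilon\rceil$. It uses failure probability $0.01/(r+1)$ in Lemma 5.1.
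2. It considers all pairs of symbols $\sigma,\sigma'$ decoded at distinct points $u,u'$ of one progression. If $j<r$, it lets $Z_{j+1}$ consist of the nonzero differences $\sigma_j-\sigma'_j$. If $j=r$, it lists the quotients $(\sigma_r-\sigma'_r)/(\iota(u_1)-\iota(u'_1))$ that are defined and are bit strings.

In the last round it also makes the request of Lemma 5.2, and it outputs the resulting hypothesis. Each round enlarges $Z_j$ by at most a constant factor, so the protocol uses $O_{r,\epsilon}(1)$ examples.

**Completeness and soundness.** If there is no target segment, every list is good. Otherwise let $a$ be the target segment, and let the $H_j$ be the subgroups determined by $k_a$.

Suppose that $Z_j$ contains a nonzero $s\in H_j$, as it does for $j=0$. Each progression with difference $s$ lies in one coset of $H_j$. By Lemma 5.1, except with probability $0.01/(r+1)$, the verifier rejects or decodes the true symbols of segment $a$ at two points $u\ne u'$ of that coset. If $j<r$, then $Z_{j+1}$ contains $(t_j(u)-t_j(u'))v_{j+1}$, which is a nonzero element of $H_{j+1}$. If $j=r$, the list contains $\mu_a$.

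So, except with probability $0.01$, the verifier rejects or its list is good. Lemma 5.2 then gives both requirements, as in Section 6.

**The lower bound.** Let $(P,V)$ use $2r+1$ messages and $q\ge1$ examples. A final message from $V$ has no effect. We may therefore assume that $P$ sends an opening message and then replies to $r$ messages. We view each query of $P$ to $f_O$ as a query to $O$.

The cheating prover has oracle $O$. It runs $P$ and keeps a table of the answers that it has given to $P$. While $P$ computes its opening message, new queries get fresh uniform answers. On each message of $V$, the cheater does the following.

1. It *rehearses* the computation of the reply $M=10^4rq2^q$ times. Each rehearsal starts from the current state of $P$, with fresh coins and with fresh uniform answers outside the table. Rehearsals do not change the table.
2. It queries $O$, in a single batch, on all points asked in the rehearsals.
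3. It runs $P$ for real. A new query $u$ gets $O(u)$ if $u$ is in this batch, and a fresh uniform answer otherwise.

Let $\mathcal A$ simulate this interaction on $f_O$ and accept if $\mathsf{Miss}$ occurs. It takes the examples and test points from batch $0$. So $\mathcal A$ is an $r$-batch distinguisher of size $2^q\,\mathrm{poly}(\lambda)$. If $O=O_{\mathbf k}$, it accepts with probability at most $0.1+o(1)$, by Lemma 5.3.

Now let $O$ be uniform. Let $\mathsf{Bad}$ be the event that, in the real run, $P$ asks for the first time about a column that contains an example, and this column is not in the current batch. During the opening message the batch is empty.

Until $\mathsf{Bad}$ occurs, every new column containing an example gets its true value. Every other new column gets a uniform value independent of the past. So up to that moment the simulation has the same law as the honest execution on $f_G$, with the rehearsals performed on the side. We bound $\Pr[\mathsf{Bad}]$ in that honest execution.

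The queries for the opening message are independent of the example points, so they contribute $o(1)$. Given the example points, let $\pi$ be the probability that a uniform $G$ produces the labels that $V$ observed. There are at most $2^q$ label vectors, so $\pi\ge2^{-q}/100$ except with probability $0.01$.

Assume this bound on $\pi$. Condition on the labeled examples and on the execution up to some message of $V$, including the table. Outside the table, $G$ is uniform conditioned on matching the labels of the examples there. This event has probability at least $\pi$.

Hence, if the real run asks about a given column with probability $\theta$, each rehearsal independently does so with probability at least $\pi\theta$. The probability that the real run asks about it and no rehearsal does is at most
$$\theta(1-\pi\theta)^M\le\frac1{\pi M}\le\frac1{100rq}.$$
Summing over the $q$ examples and $r$ replies gives $\Pr[\mathsf{Bad}]\le0.02+o(1)$.

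With probability $1-o(1)$, the test points avoid all columns that the real run asks about. So, by Lemma 5.3, $\mathcal A$ accepts a uniform oracle with probability at least $0.88-o(1)$. This contradicts Lemmas 7.2 and 5.4 when $q=O(\log n)$. Under subexponential DDH, it does so when $q\le n^\delta$ for a small enough $\delta>0$. ∎

**Remark 7.3.** Suppose the verifier uses its labels only to decide on its output, as in the query-to-sample reduction of [GJK+24]. Then the proof need not condition on the labels, so we may take $\pi=1$ and $M=100rq$. Under DDH, no such doubly-efficient protocol for $\mathcal C$ has $2r+1$ messages, with any polynomial number of examples.
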